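# A Sharp Discounting Threshold for Last-Iterate Convergence of CFR under Reward Transformation

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward transformation regularizes an extensive-form game (EFG) so that the current strategy of Counterfactual Regret Minimization (CFR) can converge without averaging. The known guarantees for CFR$^+$ and PCFR$^+$ require a positive probability on every action, and they have been claimed to survive any non-decreasing schedule of discount factors. We determine exactly which of the standard CFR variants converge under simultaneous updates. If positive regrets are multiplied by $\lambda_t\in[1/2,1]$ at iteration $t$, the worst-case cumulative squared distance to the regularized equilibrium is $\Theta(1+\sum_{t\le T}(1-\lambda_t))$, with or without optimism and with or without perturbation. The last iterate converges in every regularized game if and only if $\sum_t(1-\lambda_t)<\infty$. Thus CFR, CFR$^+$ and PCFR$^+$ always converge, Linear CFR can fail, and DCFR, DCFR$^+$ and PDCFR$^+$ always converge exactly when $\alpha>1$. The convergent variants have a linear rate for small step sizes, although zero initialization admits no uniform rate. When the reference strategy is reset to the current iterate at random times, they converge almost surely to an exact Nash equilibrium of the original game. The upper bounds follow from a new variance-type regret bound for the unmodified algorithms.

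## 1. Introduction

Extensive-form games describe sequential interaction under imperfect information. Large two-player zero-sum instances are usually solved with CFR (Zinkevich et al., 2007) and its descendants. These clip negative regrets (Tammelin, 2014), discount old regrets (Brown & Sandholm, 2019), predict the next regret (Farina et al., 2021), or combine these devices (Xu et al., 2024). Their classical guarantees concern the average strategy, which is costly to maintain under function approximation. The current strategy need not approach a Nash equilibrium (NE) (Lee et al., 2021).

Reward transformation (RT) addresses this by pulling each player toward a reference strategy (Pérolat et al., 2021; Liu et al., 2023). Meng et al. (2025) proved that the last iterate of CFR$^+$ converges in the resulting regularized game, provided every action has probability at least some $\gamma>0$. Anonymous (2026) asked whether other variants share this property and proved that PCFR$^+$ does. That paper also states convergence for every bounded non-decreasing sequence of discount factors.

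These results leave several gaps. Their constants diverge as $\gamma\to0$, and they do not cover vanilla CFR or DCFR. They reach the original game only through exact solutions of the regularized games. As we will see, the statement about discounting is also false. We therefore ask: *Exactly which CFR variants does reward transformation make convergent in the last iterate?*

The answer depends on one quantity, the total discount $\tau_T=\sum_{t\le T}(1-\lambda_t)$. **Our contributions** are as follows.

1. We bound the regret of every variant by the squared deviation of its losses from an arbitrary fixed vector (Theorem 5.1).
2. In every regularized EFG, from every initialization and for every admissible $\gamma\ge0$, we prove $\sum_{t\le T}\|x^t-x^*\|^2=O(1+\tau_T)$ (Theorem 5.2). If $\tau_\infty<\infty$, small step sizes give a linear rate (Theorem 5.3).
3. For every variant and every schedule, we construct a game in which $\Omega(\tau_T)$ of the first $T$ iterates are a constant distance from equilibrium (Theorem 6.1). Hence $\tau_\infty<\infty$ is necessary and sufficient (Corollary 6.2).
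4. When $\tau_\infty<\infty$, a single-loop RT algorithm converges almost surely to an exact NE of the original game, for any regularization strength and without perturbation (Theorem 7.1).

## 2. Related Work

**Last-Iterate Convergence in Regularized EFGs.** The closest works are Meng et al. (2025) and Anonymous (2026). We share their plan of combining the CFR decomposition with strong monotonicity to sum squared distances. They use perturbation to make counterfactual values Lipschitz in the sequence-form strategy, a property our proof does not need. Liu et al. (2023) use mirror descent as the local learner. Ren et al. (2025) give a best-iterate bound for RT with regret matching and propose adaptive and discounted versions. Their convergence theorem for the original game assumes that each regularized game is solved exactly.

**Regret Matching without Regularization.** Another line of work changes the local learner. It includes smoothed variants (Cai et al., 2025), variants with non-decreasing regret norms (Zhang et al., 2025; Sullins & Kash, 2026), and alternating half-prediction (Nguyen et al., 2026). Li & Huang (2026) obtain linear rates for a scale-invariant learner in matrix games. The EFG guarantees of Zhang et al. and of Sullins & Kash assume an equilibrium that reaches every information set. We keep the standard learners and make no such assumption.

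**Related Techniques.** Variance-type regret bounds for specially designed learners are due to Hazan & Kale (2010). Dewasurendra & Jayawardhana (2026) prove constant regret for unmodified regret matching$^+$ in potential games. Cai et al. (2024) rule out uniform last-iterate rates for optimistic multiplicative weights. Our lower bound uses interval coverings in the manner of Li & Yorke (1975). Section 7 uses the proximal point method (Rockafellar, 1976) and replaces its outer loop by coin flips, as Kovalev et al. (2020) do for variance reduction.

## 3. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $[z]^+=\max(z,0)$ and $[z]^-=\max(-z,0)$. Vector inequalities are coordinatewise.

### 3.1. Imperfect-Information Extensive-Form Games

**Strategies.** Games are finite and have perfect recall. Let $\mathcal I$ be the set of information sets (infosets), $A(I)$ the actions at $I$, and $A_{\max}=\max_I|A(I)|$. Let $C(I,a)$ be the infosets of the same player that immediately follow $(I,a)$. Let $H$ be the largest number of decisions of one player along a path.

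Fix $0\le\gamma<1/A_{\max}$. A behavioral profile $\sigma$ is played in its perturbed form
$$\hat\sigma(I)=(1-\gamma|A(I)|)\sigma(I)+\gamma\mathbf 1 .$$
Its sequence form is $x(I,a)=\pi^x(I)\hat\sigma(I,a)$, where $\pi^x(I)$ is the product of the player's own action probabilities on the way to $I$. These vectors form a polytope $\mathcal X^\gamma$. The original strategy space is $\mathcal X=\mathcal X^0$.

**Nash equilibrium.** A two-player zero-sum EFG is the problem $\min_{x_0}\max_{x_1}x_0^\top\mathbf Ax_1$. Its loss operator is $F(x)=(\mathbf Ax_1,-\mathbf A^\top x_0)$. The set $\mathcal X^*$ of NEs consists of the points where the exploitability $\max_{z\in\mathcal X}\langle F(x),x-z\rangle$ is zero.

### 3.2. The CFR Family

Suppose $\sigma^t$ is played, with sequence form $x^t$, and the loss $\ell^t$ is observed. The counterfactual values and instantaneous regrets are
$$v^t(I,a)=-\ell^t(I,a)+\sum_{J\in C(I,a)}\langle v^t(J),\hat\sigma^t(J)\rangle,\qquad m^t(I)=v^t(I)-\langle v^t(I),\sigma^t(I)\rangle\mathbf 1 .$$
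For $x\in\mathcal X^\gamma$ arising from $\sigma$, the CFR decomposition (Zinkevich et al., 2007; Meng et al., 2025, Lemma 4.3) states that
$$\langle\ell^t,x^t-x\rangle=\sum_I\langle m^t(I),y^x(I)\rangle,\qquad y^x(I)=(1-\gamma|A(I)|)\,\pi^x(I)\,\sigma(I). \tag{1}$$
Here $y^x(I)\ge0$ and $\|y^x(I)\|_1\le1$. If $\gamma=0$, then $y^x=x$.

Each infoset starts from a regret vector $R^0\ge0$ and from $m^0=0$. For $t\ge1$ it computes
$$\tilde R^t=\lambda_t[R^{t-1}]^+-\beta_t[R^{t-1}]^-,\quad \theta^t=[\tilde R^t+\kappa m^{t-1}]^+,\quad \sigma^t=\frac{\theta^t}{\|\theta^t\|_1},\quad R^t=\tilde R^t+m^t, \tag{2}$$
with $\sigma^t$ uniform if $\theta^t=0$. All infosets update simultaneously.

A **CFR variant** is a choice of sequences $\lambda_t\in[1/2,1]$ and $\beta_t\in[0,1]$ and a number $\kappa\in[0,1]$, such that $\kappa=0$ or $\beta_t\equiv0$. The definition includes the following algorithms, with $\lambda_1=1$ and $\alpha\ge0$.

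| Algorithm | $\lambda_{t+1}$ | $\beta_{t+1}$ | $\kappa$ | Converges in every regularized EFG (Corollary 6.2) |
|---|---|---|---|---|
| CFR | $1$ | $1$ | $0$ | yes |
| CFR$^+$ | $1$ | $0$ | $0$ | yes |
| PCFR$^+$ | $1$ | $0$ | $1$ | yes |
| Linear CFR | $t/(1+t)$ | $t/(1+t)$ | $0$ | no |
| DCFR | $t^\alpha/(1+t^\alpha)$ | $t^\beta/(1+t^\beta)$ | $0$ | iff $\alpha>1$ |
| DCFR$^+$ | $t^\alpha/(1+t^\alpha)$ | $0$ | $0$ | iff $\alpha>1$ |
| PDCFR$^+$ | $t^\alpha/(1+t^\alpha)$ | $0$ | $1$ | iff $\alpha>1$ |

We put
$$\delta_t=1-\lambda_t,\qquad \tau_T=\sum_{t\le T}\delta_t,\qquad \bar R=\max_I\|R^0(I)\| .$$
Multiplying every $m^t$ by a step size $\eta$ has the same effect on play as replacing $R^0$ by $R^0/\eta$. Results for all initializations therefore cover all constant step sizes.

## 4. Optimization Objective

Given $\mu>0$ and a reference $r\in\mathcal X$, the **regularized EFG** is
$$\min_{x_0}\max_{x_1}\ x_0^\top\mathbf Ax_1+\frac\mu2\|x_0-r_0\|^2-\frac\mu2\|x_1-r_1\|^2,\qquad x\in\mathcal X^\gamma. \tag{3}$$
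RT runs (2) on the losses $\ell^t=G(x^t)$, where $G(x)=F(x)+\mu(x-r)$. The map $G$ is $\mu$-strongly monotone and $L$-Lipschitz with $L=\|\mathbf A\|+\mu$. The unique NE $x^*$ of (3) satisfies $\langle G(x^*),x-x^*\rangle\ge0$ on $\mathcal X^\gamma$, so
$$\langle G(x),x-x^*\rangle\ge\mu\|x-x^*\|^2\qquad(x\in\mathcal X^\gamma). \tag{4}$$
Section 5 uses only (4) and the Lipschitz property. It therefore applies to Lipschitz strongly monotone games with any number of players.

## 5. Convergence Analysis of the CFR Family

### 5.1. A Variance-Type Regret Bound

Define the constant $C=3A_{\max}|\mathcal I|^2\,(22A_{\max}^{5/2})^H$, which depends only on the game tree.

**Theorem 5.1.** *For every CFR variant, initialization and loss sequence, every fixed vector $\bar\ell$, and every $x\in\mathcal X^\gamma$,*
$$\sum_{t\le T}\langle\ell^t,x^t-x\rangle\le C\sqrt{(1+\tau_T)\sum_{t\le T}\|\ell^t-\bar\ell\|^2}+C(1+\tau_T)\big(\|\bar\ell\|_1+\bar R\big).$$

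The main difficulty is that a counterfactual value depends on the player's own later decisions. It can fluctuate even when the loss is constant. Lemma A.3 shows that each infoset discards inferior actions fast enough to control these fluctuations in the sum-of-squares sense. The lemma involves neither reach probabilities nor a minimum gap between action values, so it can be applied from the leaves upward.

### 5.2. Last-Iterate Convergence without Perturbation

**Theorem 5.2.** *Run any CFR variant on (3), with any $\mu>0$, any $0\le\gamma<1/A_{\max}$ and any initialization. For all $T$,*
$$\sum_{t\le T}\|x^t-x^*\|^2\le(1+\tau_T)\left(\frac{C^2L^2}{\mu^2}+\frac{2C(\|G(x^*)\|_1+\bar R)}{\mu}\right).$$
*In particular, $x^t\to x^*$ whenever $\tau_\infty<\infty$.*

The corresponding constants of Meng et al. (2025) and Anonymous (2026) contain a factor of at least $\gamma^{-2H}$, and the latter's experiments start from $\gamma=10^{-10}$. Our constant $C$ does not involve $\gamma$.

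Substituting Theorem 5.2 into Theorem 5.1 also bounds the total regret in (3) by $O(1+\tau_T)$. For PCFR$^+$ with $\mu>0$, this replaces the $O(\sqrt T)$ estimate of Anonymous (2026, Section 5.2) by a constant.

### 5.3. Linear Convergence

**Theorem 5.3.** *Fix a regularized EFG, a CFR variant with $\tau_\infty<\infty$, and an initialization that is nonzero at every infoset. For every sufficiently small step size $\eta>0$, there are $M<\infty$ and $\rho<1$ such that $\|x^t-x^*\|\le M\rho^t$ for all $t$.*

The theorem allows $\gamma=0$, unreached infosets and ties between actions. The numbers $M$ and $\rho$ depend on the instance.

## 6. Non-Convergence Analysis of Discounted CFR

### 6.1. A Matching Lower Bound

Let $k=20000$ and $n=k+2$; we have not optimized these numbers. Fix $\mu>0$ and $0\le\gamma<1/n$. For $b\in[1/2,3/2]$, define the regularized game $\mathcal G_b$ as follows.

Player 1 has a single action. Player 0 chooses among $a_0$, $a_1$ and $k$ further actions, which we call twins. Action $a_0$ has loss $\mu(1-n\gamma)b$, and the others have loss zero. The reference of player 0 is the perturbed form of
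$$\sigma^\circ=\Big(0,\ \tfrac12,\ \tfrac1{2k},\dots,\tfrac1{2k}\Big).$$
The reference already minimizes the unregularized loss, so it equals $x^*$.

**Theorem 6.1.** *Run any CFR variant from $R^0=0$. Call iteration $t$ a spike if $\|x^t-x^*\|\ge(1-n\gamma)/2$.*

1. *There is a single $b$ such that, for every $T$, the run on $\mathcal G_b$ has at least $\lfloor\tau_T/23\rfloor$ spikes among its first $T$ iterations.*
2. *For every $T\ge3$, there is a $b$ for which iteration $T$ is a spike.*

The uniform first iterate is also a constant distance from $x^*$. Part 1 therefore shows that the factor $1+\tau_T$ in Theorem 5.2 is optimal for every variant and every schedule.

Part 2 applies even to CFR$^+$ and PCFR$^+$. From zero initialization, no vanishing bound on $\|x^T-x^*\|$ can depend only on $T$, $\mu$, $\gamma$, the tree and the payoff range. This explains why the earlier last-iterate theorems are asymptotic.

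Together, Theorems 5.2 and 6.1 give the main result.

**Corollary 6.2.** *For any CFR variant, the following are equivalent.*

1. $\sum_t(1-\lambda_t)<\infty$.
2. *The last iterate converges to the NE of every regularized EFG from every initialization.*
3. *The last iterate converges to the NE of every regularized EFG from $R^0=0$.*

*The equivalence remains true if only games with $\gamma=0$, or only games with $\gamma>0$, are considered.*

*Remark 6.3.* The corollary contradicts Theorem 6.1 of Anonymous (2026), for example with $\lambda_t=t/(1+t)$. The proof there identifies discounting with optimistic mirror descent with non-increasing step sizes $1/\lambda_t$. Dividing (2) by $\lambda_1\cdots\lambda_t$ shows that the equivalent step size is $1/(\lambda_1\cdots\lambda_t)$. This sequence is non-decreasing, and it is unbounded exactly when $\tau_\infty=\infty$. Theorem 5.2 establishes their conclusion for $\alpha>1$, which includes all exponents used in their experiments.

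### 6.2. Fully Mixed Equilibria

The payoff $b$ in Theorem 6.1 is specially chosen, and we do not claim that spikes recur in typical games. For non-predictive variants, however, the loss of square summability needs no special construction.

**Proposition 6.4.** *Let $\kappa=0$ and $\tau_\infty=\infty$. Suppose the NE of (3) arises from a profile $\sigma^*$ with all entries positive. From every initialization, either $x^t=x^*$ for all large $t$, or $\sum_t\|x^t-x^*\|^2=\infty$.*

In such games, Linear CFR and DCFR with $\alpha\le1$ cannot converge linearly unless they land exactly on the equilibrium.

## 7. Convergence Analysis in the Original EFG

The next algorithm keeps $\mu$ fixed and sets $\gamma=0$. It uses no averaging, no projection onto $\mathcal X$ and no accuracy test.

**Algorithm 1** (RT with random resets). Choose a CFR variant, $\mu>0$, $r\in\mathcal X$ and probabilities $\nu_t$. For $t=1,2,\dots$:

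1. Perform iteration $t$ of (2) with $\ell^t=F(x^t)+\mu(x^t-r)$.
2. With probability $\nu_t$, independently of the past, set $r\leftarrow x^t$ and replace every $R^t(I)$ by $[R^t(I)]^+$.

Positive regrets are carried across resets, and the discount schedule is never restarted.

**Theorem 7.1.** *Suppose that $\tau_\infty<\infty$, $\sum_t\nu_t=\infty$ and $\sum_t\nu_t^2<\infty$. In every two-player zero-sum EFG, for every $\mu>0$ and every initialization, the iterates of Algorithm 1 converge almost surely to a point of $\mathcal X^*$.*

For example, $\nu_t=t^{-2/3}$ works in every game for CFR, CFR$^+$, PCFR$^+$, and DCFR with its usual exponent $\alpha=3/2$.

## 8. Conclusions

Within the standard CFR family, the total discount decides whether reward transformation guarantees last-iterate convergence. Optimism, perturbation and the treatment of negative regrets do not move this threshold. Below it, the same algorithms also solve the original game with a randomly reset reference.

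Our analysis concerns simultaneous updates with exact feedback, and the constant $C$ is exponential in the depth $H$. Alternating updates, polynomial dependence on depth, and rates for Algorithm 1 remain open.

## Impact Statement

This work is theoretical and reports no experiments. Its practical bearing is on the choice of discount schedules in game solvers.

## A. Auxiliary Results

Lemmas A.1–A.3 concern one infoset with $n$ actions and an arbitrary sequence of values $v^t$. Put $N_t=\|[R^t]^+\|$. Let $S_t=\{a:R^t(a)>0\}$ if $R^t\ne0$, and let $S_t$ be the set of all actions if $R^t=0$.

**Lemma A.1.** *If $\theta^{t+1}(a)>0$, then $R^t(a)>0$. If $R^t\neq0$, then $\theta^{t+1}\ne0$ and $R^{t+1}\neq0$. In particular, $S_t$ is nonempty and contains the support of $\sigma^{t+1}$.*

*Proof.* The first claim is immediate when $\kappa=0$. Otherwise $\beta_t\equiv0$, which gives $m^t\le R^t$. Then $R^t(a)\le0$ forces $\tilde R^{t+1}(a)=0$ and $m^t(a)\le0$, so $\theta^{t+1}(a)=0$.

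For the second claim, consider the first $t$ with $R^t\ne0$. If $t=0$, then $\theta^1=\lambda_1R^0\ne0$. If $t>0$, then $\sigma^t$ is uniform and $R^t=m^t$ sums to zero. It therefore has a positive entry, and $\theta^{t+1}\ne0$.

Now suppose $\theta^t\ne0$. Since $\langle\theta^t,m^t\rangle=0$, some $a$ has $\theta^t(a)>0$ and $m^t(a)\ge0$. For this action $R^t(a)\ge\lambda_tR^{t-1}(a)>0$, and so $\theta^{t+1}(a)>0$. Induction completes the proof. $\square$

Fix a vector $\bar v$ and a time window $s<t\le T$. Define $\Delta(a)=\max_{a'}\bar v(a')-\bar v(a)$ and
$$\varepsilon_t=\|v^t-\bar v\|_\infty,\qquad g_t=\langle\Delta,\sigma^t\rangle,\qquad h_t=\max_{a\in S_t}\Delta(a),\qquad p_t=h_{t-1}+2\varepsilon_t .$$
The formula for $h_t$ is also used at $t=s$. Let $p_s$ be any number with $|m^s|\le p_s$ on $S_s$, taking $p_0=0$. Finally, put $q_t=n(p_t^2+2p_tp_{t-1})$. Lemma A.1 gives $0\le g_t\le h_{t-1}$.

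**Lemma A.2.** *For $s<t\le T$, the following hold.*

**(a)** *$|m^t(a)-g_t+\Delta(a)|\le2\varepsilon_t$ and $m^t(a)\le p_t$ for all $a$. Moreover, $|m^t|\le p_t$ on $S_{t-1}\cup S_t$, and $h_t\le p_t$.*

**(b)** *$\|\theta^t-\lambda_t[R^{t-1}]^+\|_\infty\le p_{t-1}$ and $|N_t^2-\lambda_t^2N_{t-1}^2|\le q_t$.*

**(c)** *$m^t\le R^t-R^{t-1}+\delta_t[R^{t-1}]^+$.*

**(d)** *Let $u\ge0$ be a unit vector and let $Q>0$. Then $\Phi_t=\sqrt{N_t^2+Q^2}-\langle u,R^t\rangle$ is nonnegative, and*
$$\langle u,m^t\rangle\le\Phi_{t-1}-\Phi_t+\delta_tQ+\frac{q_t}{2Q}.$$

*Proof.* (a) The first inequality follows from the definition of $m^t$. It gives $m^t\le p_t$. It also gives $|m^t|\le p_t$ on $S_{t-1}$, where both $g_t$ and $\Delta(a)$ lie in $[0,h_{t-1}]$. If $a\in S_t\setminus S_{t-1}$, then $R^t(a)>0\ge\tilde R^t(a)$. Hence $0<m^t(a)\le p_t$ and $\Delta(a)<g_t+2\varepsilon_t\le p_t$.

(b) Let $\rho=\lambda_t[R^{t-1}]^+$. Both $\rho$ and $\theta^t$ vanish outside $S_{t-1}$. On $S_{t-1}$ they differ by at most $|m^{t-1}|\le p_{t-1}$. Therefore
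$$|\langle\rho,m^t\rangle|=|\langle\rho-\theta^t,m^t\rangle|\le np_tp_{t-1}.$$
In every coordinate,
$$\rho^2+2\rho m^t\le([R^t]^+)^2\le\rho^2+2\rho m^t+p_t^2 .$$
On $S_{t-1}$, this follows from $R^t=\rho+m^t$, convexity of $z\mapsto([z]^+)^2$, and (a). Outside $S_{t-1}$, it follows from $\rho=0$ and $R^t\le m^t\le p_t$. Summing over coordinates proves the claim.

(c) This follows from $\tilde R^t-R^{t-1}=-\delta_t[R^{t-1}]^++(1-\beta_t)[R^{t-1}]^-$.

(d) Nonnegativity follows from $\langle u,R^t\rangle\le N_t$. Let $\phi(N)=\sqrt{N^2+Q^2}$. By (b) and convexity of $\phi$,
$$\phi(N_t)\le\phi(\lambda_tN_{t-1})+\frac{q_t}{2Q}\le\phi(N_{t-1})-\delta_tN_{t-1}+\delta_tQ+\frac{q_t}{2Q}.$$
By (c), $\langle u,m^t\rangle\le\langle u,R^t-R^{t-1}\rangle+\delta_tN_{t-1}$. Add the two inequalities. $\square$

The next lemma is the core of the upper bounds.

**Lemma A.3.** *Suppose $R^s\ge0$, and let $D=\max_a\Delta(a)$. Then*
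$$\sum_{s<t\le T}p_t^2\le464\,n^5\Big(\sum_{s<t\le T}\varepsilon_t^2+B^2\Big),\qquad B^2=D^2(\tau_T-\tau_s)+h_s(h_s+N_s)+p_s^2 .$$

*Proof.* Write $\mathcal P=\sum p_t^2$, $\mathcal E=\sum\varepsilon_t^2$ and $\tau=\tau_T-\tau_s$, with sums over the window. Note that $\sum q_t\le3n(\mathcal P+p_s^2)$.

Let $0=d_0<d_1<\cdots$ be the distinct values of $\Delta$. For $j\ge1$, put $w_j=d_j-d_{j-1}$ and $\mathcal T_j=\{t\in(s,T]:h_t\ge d_j\}$. Fix $j$, and abbreviate $w=w_j$ and $Q=12n^3w$.

**(I) One excursion.** Let $[t_1,t_2]$ be a maximal interval of consecutive times in $\mathcal T_j$. Put
$$U_t=\max_{a:\,\Delta(a)\ge d_j}[R^t(a)]^+ .$$
At each $t\in\mathcal T_j$, some action in this maximum has $R^t(a)\ge0$. Lemma A.2(a) then gives $U_t\le U_{t-1}+g_t-d_j+2\varepsilon_t$. Summing,
$$\sum_{t=t_1}^{t_2}(d_j-g_t-2\varepsilon_t)\le U_{t_1-1}. \tag{5}$$

We next choose a unit vector $u\ge0$ supported on $\{\Delta\le d_{j-1}\}$. There are two cases.

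- Suppose $h_{t_1-1}\le d_{j-1}$. Then $R^{t_1-1}\ne0$, and we take $u=[R^{t_1-1}]^+/N_{t_1-1}$. Here $U_{t_1-1}=0$ and $\Phi_{t_1-1}\le Q$. Also $w\le h_{t_1}-h_{t_1-1}\le2\varepsilon_{t_1}$, so there are at most $4\mathcal E/w^2$ intervals of this kind.
- Otherwise $t_1=s+1$ and $h_s\ge d_j$. We take $u$ to be the coordinate vector of an action with $\Delta=0$. Here $U_s\le N_s$, and $\Phi_s\le N_s+Q$ because $R^s\ge0$.

In both cases $\langle u,m^t\rangle\ge\|u\|_1(g_t-d_{j-1}-2\varepsilon_t)$. Sum Lemma A.2(d) over the interval and drop $-\Phi_{t_2}$. The resulting upper bound is nonnegative and $\|u\|_1\ge1$, so
$$\sum_{t=t_1}^{t_2}(g_t-d_{j-1}-2\varepsilon_t)\le\Phi_{t_1-1}+\sum_{t=t_1}^{t_2}\Big(\delta_tQ+\frac{q_t}{2Q}\Big). \tag{6}$$

**(II) All excursions at one level.** Add (5) and (6), so that $g_t$ cancels, and sum over the intervals. With $\chi_j=\mathbf 1[h_s\ge d_j]$,
$$|\mathcal T_j|w\le\chi_j(2N_s+Q)+Q\Big(\frac{4\mathcal E}{w^2}+\tau\Big)+4\sum_{t\in\mathcal T_j}\varepsilon_t+\frac{3n(\mathcal P+p_s^2)}{2Q}.$$
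Multiply by $w$ and use $4w\varepsilon_t\le w^2/2+8\varepsilon_t^2$. Rearranging gives
$$|\mathcal T_j|w_j^2\le4\chi_jN_sw_j+24n^3w_j^2(\chi_j+\tau)+(96n^3+16)\mathcal E+\frac{\mathcal P+p_s^2}{4n^2}.$$

**(III) All levels.** There are fewer than $n$ levels, and $h_t=\sum_jw_j\mathbf 1[h_t\ge d_j]$. By Cauchy–Schwarz, $\sum_th_t^2\le n\sum_j|\mathcal T_j|w_j^2$. Since $\sum_j\chi_jw_j=h_s$ and $\sum_jw_j=D$,
$$\sum_th_t^2\le4nN_sh_s+24n^4(h_s^2+D^2\tau)+n^2(96n^3+16)\mathcal E+\frac{\mathcal P+p_s^2}{4}.$$
Insert this into $\mathcal P\le2h_s^2+2\sum_th_t^2+8\mathcal E$ and move $\mathcal P/2$ to the left. After doubling, the coefficient of $\mathcal E$ is $384n^5+64n^2+16\le464n^5$. All other coefficients are at most $100n^4$. $\square$

We now pass to the whole tree. Given $\bar\ell$, define from the leaves upward
$$\bar v(I,a)=-\bar\ell(I,a)+\sum_{J\in C(I,a)}\bar V(J),\qquad \bar V(J)=(1-\gamma|A(J)|)\max_a\bar v(J,a)+\gamma\sum_a\bar v(J,a).$$
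At each infoset $I$, we use $\bar v(I)$ to define the quantities above.

By induction, $|\bar v(I,a)|$ is at most the sum of $|\bar\ell|$ over $(I,a)$ and the sequences below it. These sets are disjoint for different actions at $I$, so $D(I)\le\|\bar\ell\|_1$. The same induction shows that $\bar v(I,a)$ is 1-Lipschitz in $\bar\ell$ for the $\ell_1$ norm.

**Lemma A.4.** *Suppose $R^s(I)\ge0$ for all $I$. Put $V=\sum_{s<t\le T}\|\ell^t-\bar\ell\|^2$, $B=\max_IB(I)$ and $K=22A_{\max}^{5/2}$. For every $I$,*
$$\sum_{s<t\le T}p_t(I)^2\le2|\mathcal I|^2K^{2H}(V+B^2).$$
*Moreover, if $h_{t-1}(J)=0$ for all $J$, then $p_t(I)\le2\|\ell^t-\bar\ell\|_1$.*

*Proof.* At every infoset,
$$|\langle v^t(J),\hat\sigma^t(J)\rangle-\bar V(J)|\le\varepsilon_t(J)+g_t(J)\le p_t(J). \tag{7}$$
Hence $\varepsilon_t(I)\le\|\ell^t-\bar\ell\|+\sum_Jp_t(J)$, where $J$ ranges over the children of $I$. Let $P_I=(\sum_tp_t(I)^2)^{1/2}$. Lemma A.3 and the triangle inequality give
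$$P_I\le K\Big(\sqrt V+B+\sum_JP_J\Big).$$
Unrolling this recursion yields $P_I\le|\mathcal I|K^H(\sqrt V+B)$, which proves the first claim.

Under the hypothesis of the second claim, every $g_t(J)$ is zero. The first inequality of (7) then gives $\varepsilon_t(I)\le\|\ell^t-\bar\ell\|_1$ by induction from the leaves. $\square$

## B. Proofs for the Convergence of the CFR Family

*Proof of Theorem 5.1.* Take $s=0$ and put $P=\|\bar\ell\|_1$. Then $B^2\le P^2(1+\tau_T)+P\bar R$. By Lemma A.4, every infoset satisfies
$$\sum_{t\le T}q_t\le\frac{C^2}{|\mathcal I|^2}\big(V+P^2(1+\tau_T)+P\bar R\big). \tag{8}$$
Lemma A.2(b) gives $N_t^2\le(1-\delta_t)N_{t-1}^2+q_t$. Summing,
$$N_T^2+\sum_{t\le T}\delta_tN_{t-1}^2\le\bar R^2+\sum_{t\le T}q_t\le\frac{C^2}{|\mathcal I|^2}\big(V+(1+\tau_T)(P+\bar R)^2\big).$$
By Lemma A.2(c) and Cauchy–Schwarz, every action satisfies
$$\sum_{t\le T}m^t(a)\le N_T+\sum_{t\le T}\delta_tN_{t-1}\le\frac C{|\mathcal I|}\sqrt{(1+\tau_T)\big(V+(1+\tau_T)(P+\bar R)^2\big)}.$$
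Summing over infosets in (1) proves the theorem. $\square$

In the remaining proofs about a fixed regularized game, $e_t=\|x^t-x^*\|$.

*Proof of Theorem 5.2.* Put $E=\sum_{t\le T}e_t^2$ and take $\bar\ell=G(x^*)$, so that $V\le L^2E$. By (4) and Theorem 5.1,
$$\mu E\le CL\sqrt{(1+\tau_T)E}+C(1+\tau_T)(\|G(x^*)\|_1+\bar R).$$
The first term on the right is at most $\mu E/2+C^2L^2(1+\tau_T)/(2\mu)$. Rearranging gives the claim. $\square$

*Proof of Theorem 5.3.* Use the equivalent initialization $R^0/\eta$ with $\eta\le1$, and take $\bar\ell=G(x^*)$. The positive constants $c_1,c_2,c_3$ below do not depend on $\eta$.

**(I) Regret norms stay large.** Theorem 5.2 gives $\sum_te_t^2=O(1/\eta)$. Then (8) gives $\sum_tq_t(I)=O(1/\eta)$. Since $\tau_\infty<\infty$, the product $\Lambda=\prod_t\lambda_t$ is positive. Lemma A.2(b) yields
$$N_t(I)^2\ge\Lambda^2\|R^0(I)\|^2/\eta^2-O(1/\eta).$$
For small $\eta$ we thus have $N_t(I)\ge c_1/\eta$ for all $t$ and $I$. The same lemma shows that $N_t(I)$ is bounded in $t$.

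**(II) Inferior actions disappear.** By Lemma A.4, $h_t(I)\to0$. It takes finitely many values, so it is eventually zero at every infoset. The second part of Lemma A.4 then gives, for all large $t$,
$$p_t(I)\le c_2e_t,\qquad q_t(I)\le c_2(e_t^2+e_{t-1}^2).$$

**(III) A tail inequality.** For each $I$ with $y^{x^*}(I)\ne0$, let $u_I$ be the unit vector along $y^{x^*}(I)$. Put $\Psi_t(I)=N_t(I)-\langle u_I,R^t(I)\rangle\ge0$. Lemma A.2(b,c) gives
$$\langle u_I,m^t\rangle\le\Psi_{t-1}-\Psi_t+N_t-\lambda_tN_{t-1}\le\Psi_{t-1}-\Psi_t+q_t/N_t .$$
Sum this over all times after $t$, and use (1) and (4). With $E_t=\sum_{t'\ge t}e_{t'}^2$, we get for large $t$
$$\mu E_{t+1}\le\sum_I\Psi_t(I)+c_3\eta E_t. \tag{9}$$

**(IV) Bounding $\Psi_t$.** The infosets in (9) have $\pi^{x^*}(I)>0$. Near $x^*$, their local strategies are Lipschitz functions of $x$. For large $t$, the support of $u_I$ is therefore contained in that of $\sigma^{t+1}(I)$, and hence in $S_t$. This gives
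$$\Psi_t(I)=\frac{N_t}2\,\Big\|\frac{[R^t]^+}{N_t}-u_I\Big\|^2 .$$
By Lemma A.2(b), the unit vectors along $[R^t]^+$ and $\theta^{t+1}$ differ by $O(e_t)$. The second of these differs from $u_I$ by $O(e_{t+1})$. Hence $\sum_I\Psi_t(I)\le M'(e_t^2+e_{t+1}^2)$ for some $M'$, which may depend on $\eta$.

If $c_3\eta\le\mu/2$, then (9) implies $(M'+\mu)E_{t+2}\le(M'+\mu/2)E_t$ for all large $t$. So $E_t$ decays geometrically, and $e_t^2\le E_t$. $\square$

## C. Proofs for the Non-Convergence of Discounted CFR

The construction keeps the strategy near equilibrium while discounting shrinks the stored regrets. A small deviation then causes a spike. We choose $b$ so that the strategy immediately returns and the process repeats.

**Reduction to two coordinates.** Since $R^0=0$, multiplying all losses by a positive constant does not affect play. We may therefore take
$$v^t=(\sigma^\circ-\sigma^t-b\,\mathbf e_{a_0})/c,\qquad c=1+1/k .$$
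The twins always have equal regrets. Put
$$X_t=R^t(a_1),\qquad Y_t=k\,R^t(\text{twin}),\qquad \omega_t=\sigma^t(a_1),\qquad z_t=\omega_t-\tfrac12 .$$
Write $\theta_X^t$ and $\theta_Y^t$ for the corresponding coordinates of $\theta^t$. If $\omega_t\in\{0,1\}$, then iteration $t$ is a spike.

The first strategy is uniform. It gives $R^1(a_0)<0$ and
$$cX_1=\frac12+\frac{b-1}n,\qquad cY_1=\frac12+\frac{k(b-1)}n .$$
Both $X_1$ and $Y_1$ lie in $(0,1]$, and $\omega_2=X_1/(X_1+Y_1)$. In particular,
$$\omega_2=\frac{n-1}{n+1}>\frac58\ \text{ at }b=\frac12,\qquad \omega_2=\frac{n+1}{3n-1}<\frac38\ \text{ at }b=\frac32. \tag{10}$$

Whenever $a_0$ is not played,
$$c\,m^t(a_0)=-b+\omega_tz_t-(1-\omega_t)z_t/k\le0 .$$
By Lemma A.1 and induction, $a_0$ is never played after the first iteration. For $t\ge2$, the instantaneous regrets in the coordinates $X$ and $Y$ are
$$m_X^t=-(1-\omega_t)z_t,\qquad m_Y^t=k\,\omega_tz_t. \tag{11}$$
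Lemma A.1 also gives $\theta^t\ne0$ for $t\ge2$. Hence every $z_t$ is a continuous function of $b$.

**Lemma C.1.** *Let $1\le s<T$. Suppose that $X_s,Y_s\le17$ and that $|z_t|\le1/8$ for $s<t\le T$. Put $\Lambda_t=\prod_{s<t'\le t}\lambda_{t'}$. Then $0<X_t,Y_t\le200\Lambda_t$ for $s\le t<T$.*

*Proof.* Positivity follows from Lemma A.1, since $0<\omega_{t+1}<1$. In particular, no clipping occurs in these coordinates. Let $D_t=X_t-Y_t$, and let a hat denote division by $\Lambda_t$.

We use induction on $T$ and add $\hat X_t\le18$ to the claim. The case $T=s+1$ is immediate. For $s<t<T$, equation (11) gives
$$\hat X_t\le\hat X_{t-1}+|\hat z_t|,\qquad \frac k4|\hat z_t|\le|\hat D_t|+|\hat D_{t-1}|. \tag{12}$$
Since $m^t=R^t-\lambda_tR^{t-1}$ in these coordinates,
$$\frac{\theta_X^{t+1}-\theta_Y^{t+1}}{\Lambda_t}=(\lambda_{t+1}+\kappa)\hat D_t-\kappa\hat D_{t-1},\qquad \frac{\theta_X^{t+1}}{\Lambda_t}\le(\lambda_{t+1}+\kappa)\hat X_t .$$
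We also have $\theta_X^{t+1}-\theta_Y^{t+1}=2z_{t+1}\theta_X^{t+1}/\omega_{t+1}$ and $\kappa/(\lambda_{t+1}+\kappa)\le2/3$. Therefore
$$|\hat D_t|\le\tfrac23|\hat D_{t-1}|+8\hat X_t|z_{t+1}|. \tag{13}$$

Put $Z=\sum_{s<t<T}|\hat z_t|$ and $\mathcal D=\sum_{s\le t<T}|\hat D_t|$. The induction hypothesis gives $\hat X_t\le18$ for $t\le T-2$, and (12) gives $\hat X_{T-1}\le17+Z$. Thus
$$\sum_{s<t<T}\hat X_t|z_{t+1}|\le18Z+\frac{17+Z}8\le19Z+3 .$$
Summing (13) and using $|D_s|\le17$ yields $\mathcal D\le51+24(19Z+3)=123+456Z$. Summing the second inequality of (12) yields $5000Z\le2\mathcal D$.

It follows that $Z\le1/16$ and $\mathcal D\le152$. Hence $\hat X_t\le18$ and $\hat Y_t\le170$ for $s\le t<T$. $\square$

*Proof of Theorem 6.1.* Call a compact interval $\mathcal K$ of values of $b$ **$t$-full** if $z_t(\mathcal K)=[-1/8,1/8]$. We repeatedly use the following consequence of the intermediate value theorem. If a continuous image of a compact interval contains a compact interval $J$, then some compact subinterval is mapped exactly onto $J$.

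**(I) Staying near equilibrium.** Suppose $\mathcal K$ is $t$-full and $0<X_{t-1},Y_{t-1}\le200$ on $\mathcal K$.

- Where $z_t=-1/8$, we have $m_Y^t=-3k/64<-200$. Then $Y_t<0$, so $\omega_{t+1}=1$.
- Where $z_t=1/8$, we have $m_Y^t=5k/64$ and $m_X^t<0$. Then $\theta_Y^{t+1}\ge5k/128>600$ and $\theta_X^{t+1}\le200$, so $\omega_{t+1}<1/4$.

Hence $\mathcal K$ contains a $(t+1)$-full interval.

**(II) Producing a spike and returning.** Suppose $\mathcal K$ is $t$-full and $0<X_{t-1},Y_{t-1}\le1/(128k)$ on $\mathcal K$. Pass to a subinterval on which $y=kz_t$ ranges exactly over $[1/32,16]$. On it, (11) gives
$$-\tfrac14\le X_t\le0,\qquad \tfrac y2\le Y_t\le y+\tfrac1{32}.$$
So $\omega_{t+1}=0$, and iteration $t+1$ is a spike throughout the subinterval.

At that iteration, $m_X^{t+1}=1/2$ and $m_Y^{t+1}=0$. Consequently $X_{t+1}\in[1/4,1/2]$, $Y_{t+1}\le17$, and
$$\tfrac18\le\theta_X^{t+2}\le1,\qquad \tfrac y8\le\theta_Y^{t+2}\le y+\tfrac1{32}.$$
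We get $\omega_{t+2}\ge2/3$ at $y=1/32$ and $\omega_{t+2}\le1/3$ at $y=16$. The subinterval therefore contains a $(t+2)$-full interval.

**(III) Iteration.** Call an interval **ready at $s$** if it is $(s+1)$-full and $X_s,Y_s\le17$ on it. By (10), there is an interval ready at $s_0=1$.

Given an interval ready at $s_j$, apply step (I) repeatedly. The intervals are nested, so $|z_t|\le1/8$ holds at all the intervening times. Lemma C.1 therefore supplies the hypothesis of step (I) at each application.

Stop with a $t$-full interval at the first $t$ for which $\tau_{t-1}-\tau_{s_j}\ge21$. Lemma C.1 gives
$$X_{t-1},Y_{t-1}\le200e^{-21}<\frac1{128k}.$$
Step (II) now produces a subinterval that has a spike at $s_{j+1}=t+1$ and is ready at $s_{j+1}$. If no such $t$ exists, apply step (I) forever.

The nested compact intervals have a common point $b$. Since $\delta_t\le1/2$, we have $\tau_{s_0}\le1/2$ and $\tau_{s_{j+1}}-\tau_{s_j}<22.5$. If $\tau_T\ge23j$ with $j\ge1$, it follows by induction that $s_j$ is defined and $\tau_{s_j}<23j$. Hence $s_j<T$. This proves part 1.

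For part 2, apply only step (I) until the interval is $(T-1)$-full. Choose $b$ in it with $z_{T-1}=-1/8$. Then $\omega_T=1$. $\square$

*Proof of Proposition 6.4.* Assume $\sum_te_t^2<\infty$. Every infoset has $\pi^{x^*}(I)>0$, so $\|\sigma^t-\sigma^*\|=O(e_t)$ for large $t$. Since $\sigma^*$ is an interior equilibrium, its instantaneous regrets vanish. Thus $\|m^t(I)\|=O(e_t)$.

For large $t$ every action is played, so $R^{t-1}>0$ and $R^t=\lambda_tR^{t-1}+m^t$. Because $\kappa=0$, the two summands are orthogonal. Hence
$$N_t^2=\lambda_t^2N_{t-1}^2+\|m^t\|^2 .$$
Every tail product of the $\lambda_t$ is zero, and $\sum_t\|m^t\|^2<\infty$. It follows that $N_t\to0$ at every infoset.

By the same orthogonality, $\|m^t\|/N_t$ is the sine of the angle between $\sigma^t(I)$ and $\sigma^{t+1}(I)$. Therefore $\|m^t(I)\|=o(1)\,(e_t+e_{t+1})$. Combining (1), (4) and $\langle m^t(I),\sigma^t(I)\rangle=0$ gives
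$$\mu e_t^2\le\sum_I\|m^t(I)\|\,\|\sigma^*(I)-\sigma^t(I)\|=o(1)\,e_t(e_t+e_{t+1}).$$
So $e_{t+1}\ge2e_t$ for all large $t$. Since $e_t\to0$, it must eventually be zero. $\square$

## D. Proof for the Convergence in the Original EFG

*Proof of Theorem 7.1.* Let $\xi_t$ indicate a reset after iteration $t$. By the second Borel–Cantelli lemma, there are almost surely infinitely many reset times $s_1<s_2<\cdots$. Put $s_0=0$.

Epoch $j$ is the window $(s_{j-1},s_j]$. Denote its reference by $r_j$, its loss operator by $G_j$, and its regularized NE by $u_j$. Then $r_{j+1}=x^{s_j}$.

Clipping at a reset is the same as taking $\beta_{s_j+1}=0$, and it changes neither $S_{s_j}$ nor $N_{s_j}$. Appendix A thus applies to each epoch, starting from the clipped regrets. We apply it with $\bar\ell_j=G_j(u_j)$. For the initial value $p_{s_{j-1}}(I)$, we use the final value from the preceding epoch, as Lemma A.2(a) permits.

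For $t$ in epoch $j$, put
$$e_t=\|x^t-u_j\|,\qquad Z_t=e_t+\sum_Ip_t(I).$$
The variable $Z_t$ is bounded by a constant and is determined by $\xi_1,\dots,\xi_{t-1}$. For a horizon $T$, define
$$\mathcal A_T=1+\sum_{t\le T}\xi_tZ_t,\qquad W_T=1+\sum_{t\le T}Z_t^2,\qquad \bar N=1+\max_{I,\ t\le T}N_t(I).$$
Let $j^*$ be the epoch containing $T$, truncated at $T$. The symbol $\lesssim$ hides constants independent of $T$ and of the coin flips. We first prove that $W_T\lesssim\mathcal A_T^2$ on every sample path.

**(I) Movement of the reference.** Let $u$ be the regularized NE for a reference $r$, and let $d(\cdot)$ denote distance to $\mathcal X^*$. The optimality condition for $u$ and monotonicity of $F$ give $\langle u-r,y-u\rangle\ge0$ for all $y\in\mathcal X^*$. Hence
$$\|u-r\|^2+d(u)^2\le d(r)^2 .$$
The optimality condition also bounds the exploitability of $u$ by $\mu\|u-r\|\operatorname{diam}\mathcal X$.

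Exploitability is a maximum of finitely many affine functions. Hoffman's (1952) bound states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Thus $d(u)\lesssim\|u-r\|$. It follows that $d(u)\le\rho\,d(r)$ for some $\rho<1$ independent of $r$. Consequently,
$$d(r_{j+1})\le\rho\,d(r_j)+e_{s_j},\qquad \|r_{j+1}-r_j\|\le d(r_j)+e_{s_j}.$$
Summing gives
$$\sum_{j<j^*}\big(d(r_j)+\|r_{j+1}-r_j\|\big)\lesssim\mathcal A_T. \tag{14}$$
Adding the optimality conditions for two references shows that $r\mapsto u$ is nonexpansive. Therefore both $\|u_{j+1}-u_j\|$ and $\|\bar\ell_{j+1}-\bar\ell_j\|$ are $\lesssim\|r_{j+1}-r_j\|$.

**(II) Tracking error.** Let $\varrho_j$ collect the positive parts of all regrets at the end of epoch $j$, with $\varrho_0=R^0$. By (1), (4), Lemma A.2(c) and $\tau_\infty<\infty$,
$$\mu\sum_{t\le T}e_t^2\le\sum_{j\le j^*}\langle u_j,\varrho_j-\varrho_{j-1}\rangle+O(\bar N).$$
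Summation by parts bounds the sum on the right by
$$\langle u_{j^*},\varrho_{j^*}\rangle+\sum_{j<j^*}\langle u_j-u_{j+1},\varrho_j\rangle .$$
By (14), we obtain $\sum_{t\le T}e_t^2\lesssim\bar N\mathcal A_T$.

**(III) Local errors.** Consider an epoch $j\ge2$, and put $s=s_{j-1}$. With the old comparison vector, $h_s\le p_s$ by Lemma A.2(a). Since $\bar v$ is Lipschitz in $\bar\ell$, the new comparison vector gives $h_s\le p_s+O(\|r_j-r_{j-1}\|)$. Both $h_s$ and $p_s$ are bounded. The boundary term in Lemma A.4 therefore satisfies
$$B^2\lesssim\sum_{t\text{ in epoch }j}\delta_t+\bar N\big(Z_s+\|r_j-r_{j-1}\|\big).$$
In the first epoch, $B^2\lesssim1$. In every epoch, $\|\ell^t-\bar\ell_j\|\le Le_t$. Summing Lemma A.4 over the epochs and using (14) and step (II) gives $W_T\lesssim\bar N\mathcal A_T$.

Lemma A.2(b) gives $\bar N^2\lesssim W_T$. Hence there is a constant $c$ such that
$$\sqrt{W_T}\le c\,\mathcal A_T. \tag{15}$$

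**(IV) Taking expectations.** Choose $t_0$ with $c\,(\sum_{t>t_0}\nu_t^2)^{1/2}\le1/2$. Since $\xi_t$ is independent of $Z_t$, Cauchy–Schwarz and (15) give
$$\mathbb E\mathcal A_T=1+\mathbb E\sum_{t\le T}\nu_tZ_t\le1+O(t_0)+\tfrac12\mathbb E\mathcal A_T .$$
So $\mathbb E\mathcal A_T$ is bounded in $T$. By monotone convergence, $\mathcal A_\infty<\infty$ almost surely.

On this event, (14) shows that $r_j$ converges to some $x^\infty$ and that $d(r_j)\to0$. Thus $x^\infty\in\mathcal X^*$. Since $\|u_j-r_j\|\le d(r_j)$, we also have $u_j\to x^\infty$. Finally, (15) gives $e_t\to0$, and so $x^t\to x^\infty$. $\square$
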